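\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{propo}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\begin{center}
{\Large Finite Time Pinning Synchronization of Linearly Coupled Networks with Unknown Time-Varying Nodes:\\ One Controller and a Generically Sharp Smoothness Condition}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study finite time synchronization of a directed network of $m$ identical nodes when all couplings stay linear and only one node is controlled. The node dynamics is unknown, one-sided Lipschitz, and may depend on time. Its Jacobian is bounded along the target and has modulus of continuity $\omega$ near it. For nodes of dimension at least two, we construct a continuous, time-varying, memoryless controller that reads only the error of the pinned node and does not depend on the network. It turns global exponential pinning synchronization into finite time synchronization whenever the coupling matrix is controllable and observable from that node, and either $m\le3$ or $\int_0^1\omega(r)^{1/(m-3)}\,dr/r<\infty$. This condition is exact for almost all weights on every strongly connected graph in which the pinned node has at least two outgoing links. If it fails, no controller at that node works for all such dynamics, even with memory and the full state. For heterogeneous nodes with a common target and linearization, we find the exact exponent for local finite time synchronization by full state feedback on every controllable network.
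\end{abstract}

\section{Introduction}
A linearly coupled network pinned at its first node is written as
\begin{equation}\label{net}
\left\{\begin{array}{l}
\dot x_1=f(t,x_1)+c\sum\limits_{j=1}^m a_{1j}x_j-c\varepsilon(x_1-s)+u,\\[1mm]
\dot x_i=f(t,x_i)+c\sum\limits_{j=1}^m a_{ij}x_j,\qquad i=2,\dots,m,
\end{array}\right.
\end{equation}
where $x_i\in\R^n$, $m\ge2$, $c,\varepsilon>0$, and the target $s(t)$ solves $\dot s=f(t,s)$. Chen, Liu and Lu \cite{CLL07} showed that with $u=0$ and large $c$, all errors $x_i-s$ decay exponentially.

To make the errors vanish in finite time, one usually gives the nodes non-Lipschitz couplings or controllers. This was done for consensus in \cite{Cortes,Xiao} and for cluster synchronization in \cite{LC18}. Chen, Lu and Liu \cite{CLL21} asked whether one pinning controller suffices on a directed graph. In their solution only the first node knows $s$, but every node divides its coupling term by a power of the norm of that term. So all $m$ nodes must be redesigned. In (\ref{net}), only $u$ is at our disposal.

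Control theory gives partial information on (\ref{net}). Homogeneous state feedback stabilizes controllable linear systems in finite time \cite{BB}, and sufficient conditions for robustness of finite time feedback are known, see for example \cite{KR}. Coron \cite{Coron} stabilized a known nonlinear system locally in small time by dynamic periodic output feedback. For a known controllable and observable linear system, Artstein and Weiss \cite{AW} reached zero with sampled memoryless output feedback, and Zhang and Fridman \cite{ZF} with delayed outputs. In pinning control, however, $f$ and the graph are unknown, and the controller sees only $x_1-s$. This leaves the following question.

\emph{When can one controller, with the rest of the network untouched, synchronize (\ref{net}) in finite time without knowing $f$?}

We show that for typical networks with $m\ge4$, $n\ge2$ and strong coupling, the answer depends on the modulus of continuity $\omega$ of the Jacobian of $f$, through the condition
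\begin{equation}\label{dini}
\int_0^1\frac{\omega(r)^{1/(m-3)}}{r}\,dr<\infty .
\end{equation}
If (\ref{dini}) holds, an arbitrarily small continuous function of $t$ and $x_1-s$ suffices, and it is the same function for all these networks (Theorem \ref{suff}). If (\ref{dini}) fails, every controller is defeated by some time-varying $f$, even if it knows the coupling matrix and the past of all nodes (Theorem \ref{nec}). To our knowledge, neither statement was known.

Several ingredients have a history. Fast periodic output gains were used for Brockett's stabilization problem \cite{Brockett} in \cite{MA}. Alternating phases of estimation and control appear in \cite{MR}, and running through a countable list of controllers in \cite{Mart}. Truncated gains on shrinking time intervals are used in \cite{CN}. Our converse rests on a drift of fixed sign, as do the obstructions to small time controllability in \cite{BM}.

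\section{Some basic concepts and background}

We write $|\cdot|$ for the Euclidean norm and its operator norm, and $b_i$ for the unit vector of node $i$. Put $e_i=x_i-s$, $y=e_1$, $z=(e_2,\dots,e_m)$ and $e=(y,z)$. Solutions are absolutely continuous and need not be unique.

\begin{Definition}
A coupling matrix $A=(a_{ij})$ has zero row sums and $a_{ij}\ge0$ for $i\ne j$. Its graph has a link from $j$ to $i\ne j$ when $a_{ij}>0$. Separating the first node from the others, write
\[
M=c(A-\varepsilon b_1b_1^T)=\begin{pmatrix}a&q\\ p&B\end{pmatrix}.
\]
\end{Definition}

Put $B_0=B-aI$, $p^{(k)}=B_0^kp$, $q^{(k)}=qB_0^k$, and
\[
P=\sum_{k=0}^{m-2}p^{(k)}(p^{(k)})^T,\qquad Q=\sum_{k=0}^{m-2}(q^{(k)})^Tq^{(k)}.
\]

\begin{Definition}
$A$ is controllable if $P>0$, observable if $Q>0$, and minimal if both hold. A controllable $A$ is branching if, for some $\beta>0$, the indicator vector $\mathbf 1_\beta\in\R^{m-1}$ of $\{i:p_i=\beta\}$ is not in $\spn(p,Bp,\dots,B^{m-3}p)$.
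\end{Definition}

The first two properties are the Kalman rank conditions for $(A,b_1)$ and $(b_1^T,A)$. None of these properties depends on $c$ or $\varepsilon$.

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,1]$ that vanishes exactly at $0$. The function $f$ is always measurable in $t$, continuous in $x$, and bounded on bounded sets. We use three assumptions.

\begin{itemize}
\item[(A1)] There are $H$ and a measurable matrix $J(t)$ with $|J(t)|\le H$ such that, for $|x|\le1$,
\[
|f(t,s(t)+x)-\dot s(t)-J(t)x|\le H\omega(|x|)|x|.
\]
\item[(A2)] There is $L\ge0$ with $x^T(f(t,s(t)+x)-\dot s(t))\le L|x|^2$ for all $x$.
\item[(A3)] There are $C_*,\mu>0$ such that all solutions of (\ref{net}) with $u=0$ satisfy $|e(t)|\le C_*\exp(-\mu(t-t'))|e(t')|$ for $t\ge t'\ge0$.
\end{itemize}

Assumption (A3) says that linear pinning works. If $A$ is controllable, it follows from (A2) for large $c$, as in \cite{CLL07,CLL21}. Indeed, every node is then reachable from node 1, so $-M$ is a nonsingular M-matrix. Hence there are $\theta_i>0$ with sum $1$ and $\theta^\star>0$, independent of $c$, such that $\sum_i\theta_iM_{ij}\le-c\theta^\star$ for all $j$. The function $V=\sum_i\theta_i|e_i|$ satisfies $\dot V\le(L-c\theta^\star)V$.

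The next statement is in the spirit of structural controllability \cite{Lin}. We prove it because the diagonal of $A$ is tied to the weights.

\begin{propo}\label{generic}
On a strongly connected directed graph, almost all positive weights give a minimal $A$. If node 1 has at least two outgoing links, almost all give a branching $A$.
\end{propo}

\noindent{\bf Proof}~~Take $c=1$. The determinants involved are polynomials in the weights. So it suffices to make each of them nonzero once, and zero weights are allowed.

Choose a spanning tree directed away from node 1 that contains all links leaving node 1. Give the tree link into node $i$ the weight $\lambda_i>0$, with distinct $\lambda_i$, and give all other links weight zero. Then $B$ has the simple eigenvalues $-\lambda_i$. The left eigenvector for $-\lambda_i$ is supported on the path from node 1 to $i$. Its entries at consecutive nodes $k,k'$ of this path have ratio $\lambda_{k'}/(\lambda_k-\lambda_i)\ne0$. So it does not annihilate $p$, and $A$ is controllable.

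Let $i$ be a child of node 1, with subtree $\mathcal T$. Then $\lambda_ib_i=\Pi(B)p$, where $\Pi$ is the polynomial of degree at most $m-2$ that equals $1$ at $-\lambda_k$ for $k\in\mathcal T$ and $0$ at the other eigenvalues. Its coefficient of degree $m-2$ is
\[
\sum_{k\in\mathcal T}\ \prod_{l\ne1,k}(\lambda_l-\lambda_k)^{-1}.
\]
If node 1 has another child $l$, this rational function has a pole along $\lambda_l=\lambda_i$, so it is not identically zero. Thus $\det(p,\dots,B^{m-3}p,b_i)$ is a nonzero polynomial. The positive entries of $p$ are almost always distinct, so $A$ is almost always branching.

For observability, fix positive weights and number the nodes by their distance to node 1. We rescale the rows one at a time. Let $A_k$ be the leading $k\times k$ block, $k<m$. Suppose that it has no eigenvector with first entry zero, which is true for $k=1$. Multiply row $k+1$ by $0$. An eigenvector $(v,v_{k+1})$ of $A_{k+1}$ with $v_1=0$ must then have $v_{k+1}\ne0$ and eigenvalue $0$. Hence
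\[
v=v_{k+1}(-A_k)^{-1}(a_{1,k+1},\dots,a_{k,k+1})^T .
\]
Here $-A_k$ is a nonsingular M-matrix, and there is a path from node $k+1$ to node 1 through the first $k$ nodes. So $v_1\ne0$, a contradiction. Observability of $A_{k+1}$ persists when the factor $0$ is replaced by a small positive one, which completes the induction. \qed

\section{Finite time synchronization of linearly coupled networks with a single controller}

In this section we construct the controller, prove that (\ref{dini}) is necessary, and examine three other restrictions.

{\bf Firstly}, we use a saturated time-varying gain
\begin{equation}\label{ctrl}
u=\phi(t,y)=\frac{K(t)\,y}{\max\{1,\,|y|/R(t)\}},\qquad y=x_1-s,
\end{equation}
with $K(t)\in\R^{n\times n}$ and $R(t)>0$.

\begin{theorem}\label{suff}
Let $n\ge2$, let $\omega$ be a modulus, and let $\delta>0$. There is a continuous $\phi$ of the form (\ref{ctrl}), with $|\phi|\le\delta$, that depends only on $n,\omega,\delta$ and has the following property. Suppose that $m\le3$ or (\ref{dini}) holds, that $A$ is minimal, and that (A1)--(A3) hold. Then the synchronized solution of (\ref{net}), (\ref{ctrl}) is Lyapunov stable, and every solution satisfies $x_1(t)=\dots=x_m(t)=s(t)$ from some finite time on.
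\end{theorem}

For example, take $\omega(r)=\exp(-\sqrt{\ln(1/r)})$ near $0$. Then one controller covers all $m$ and all H\"older continuous Jacobians. This includes strongly coupled minimal networks of Lorenz systems with a bounded target.

The main step concerns the linear system
\begin{equation}\label{lin}
\dot e=\bigl(M\otimes I_n+I_m\otimes J(t)+\Delta(t)\bigr)e+b_1\otimes K(t)y,
\end{equation}
where $J$ and $\Delta=\diag(\Delta_1,\dots,\Delta_m)$ are measurable. Let $\mathcal M(m,j)$ be the set of $m\times m$ matrices $M$ with $|M|\le j$, $P\ge I/j$ and $Q\ge I/j$.

\begin{lemma}\label{halve}
Let $n\ge2$ and $\kappa=\max\{m-3,0\}$. There are $\tau_0,\eta_0\in(0,\frac12]$ and $C_0,\nu\ge1$, depending only on $m,n,j$, with the following property. For each $0<\tau\le\tau_0$ there is a continuous gain $K_\tau$ on $[0,C_0\tau]$, zero at both ends, with $|K_\tau|\le\tau^{-\nu}$, such that the solutions of (\ref{lin}) satisfy
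\[
\max_{0\le t\le C_0\tau}|e(t)|\le\tau^{-\nu}|e(0)|,\qquad |e(C_0\tau)|\le\tfrac12|e(0)|
\]
whenever $M\in\mathcal M(m,j)$, $|J|\le j$ and $|\Delta|\le\eta_0\tau^\kappa$.
\end{lemma}

\noindent{\bf Proof}~~Let $\eta=\sup|\Delta|\le1$ and $h=1/\lceil\tau^{-m}\rceil$, with $\tau$ small. All implied constants depend only on $m,n,j$. We replace $M$ by $M-aI$ and $J$ by $J+aI$, which does not change (\ref{lin}). The gain will be a concatenation of pieces that vanish at their ends and do not depend on $M,J,\Delta$.

\emph{Step 1: scaling the first node.} Put $D(\lambda)=\diag(\lambda,I_{m-1})$. For $\lambda>0$, apply a scalar gain of one sign, with integral $\ln\lambda$ and size $O(|\ln\lambda|/h)$, for a time $h$. By variation of constants, the transition matrix is
\begin{equation}\label{scale}
D(\lambda)\otimes I_n+O(h\max\{1,\lambda\}).
\end{equation}

\emph{Step 2: reweighting the links of the first node.} Let $|\alpha|,|\beta|\le2^m$. We construct a gain on $[0,\tau]$ whose transition matrix is
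\begin{equation}\label{step}
\exp(N_{\alpha,\beta})\otimes\Psi+O(h+\eta\tau),\qquad
N_{\alpha,\beta}=\begin{pmatrix}0&\beta q\\ \alpha p&\tau B_0\end{pmatrix},
\end{equation}
where $\Psi=I+O(\tau)$ is the transition matrix of $\dot v=J(t)v$.

Since $n\ge2$, the diagonal matrices with entries $\pm1$ and determinant $1$ sum to zero. So for every real $x$ we can write $xI=|x|\sum_{U\in\mathcal L(x)}U$. Here $\mathcal L(x)=\{I\}$ for $x\ge0$, and $\mathcal L(x)$ consists of all the other such matrices for $x<0$.

Define a smooth $1$-periodic matrix function $G$ by using the following disjoint intervals in $(0,1)$.
\begin{itemize}
\item For each $U\in\mathcal L(\alpha/\tau-1)$, let $G=U/h$ on an interval of length $h|\alpha/\tau-1|$.
\item For each $U\in\mathcal L(\beta/\tau-1)$, let $G=hU$ on an interval of length $h|\beta/\tau-1|$.
\item On both sides of each of these, join its value to $I$ over an interval of length $h^2$. Use multiples of rotations, with scalar factor in $[h,1/h]$.
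\end{itemize}
Elsewhere let $G=I$. The joins can be made with $|\dot GG^{-1}|=O(h^{-3})$. In one period, $G\ne I$ on a set of measure $O(h/\tau)$. As $U^{-1}=U$, we obtain
\[
\int_0^1G=\frac{\alpha I+O(h)}{\tau},\qquad
\int_0^1G^{-1}=\frac{\beta I+O(h)}{\tau},\qquad
\int_0^1(|G|+|G^{-1}|)=O(1/\tau).
\]

Put $\Gamma(t)=G(t/(h\tau))$, $K=\dot\Gamma\Gamma^{-1}$ and $y=\Gamma\bar y$. The vector $(\bar y,z)$ equals $e$ at $t=0$ and $t=\tau$. It solves the linear system with matrix
\[
X=\begin{pmatrix}\Gamma^{-1}(J+\Delta_1)\Gamma&q\otimes\Gamma^{-1}\\
p\otimes\Gamma&B_0\otimes I+I\otimes J+\diag(\Delta_2,\dots,\Delta_m)\end{pmatrix}.
\]
Compare this with $\bar X=\tau^{-1}N_{\alpha,\beta}\otimes I+I\otimes J$, whose transition matrix over $[0,\tau]$ is exactly $\exp(N_{\alpha,\beta})\otimes\Psi$. Conjugation by $\Gamma$ preserves norms. Hence $\int_0^\tau(|X|+|\bar X|)=O(1)$, and
\[
\Xi(t):=\int_0^t(X-\bar X)=O(h+\eta\tau),\qquad 0\le t\le\tau .
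\]
Indeed, in the off-diagonal blocks, the complete periods together contribute $O(h)$, and so does the incomplete one. Also $\Gamma^{-1}J\Gamma=J$ outside a set of measure $O(h)$, and $\Delta$ contributes $O(\eta\tau)$.

Let $\Phi$ and $\bar\Phi$ be the transition matrices of $X$ and $\bar X$. Variation of constants and integration by parts give
\[
\Phi(\tau,0)-\bar\Phi(\tau,0)=\Xi(\tau)\Phi(\tau,0)
+\int_0^\tau\bar\Phi(\tau,t)(\bar X\Xi-\Xi X)\Phi(t,0)\,dt .
\]
This is $O(h+\eta\tau)$, which proves (\ref{step}).

\emph{Step 3: writing to the network and reading from it.} Put $E=\exp(\tau B_0)$ and $W=\int_0^1\exp(t\tau B_0)\,dt$. Then
\[
\exp(N_{\alpha,0})=\begin{pmatrix}1&0\\ \alpha Wp&E\end{pmatrix},\qquad
\exp(N_{0,\beta})=\begin{pmatrix}1&\beta qW\\0&E\end{pmatrix}.
\]
Let $0\le k\le m-2$ and $|\gamma|\le1$, and define $\alpha_i$ by $\sum_i\alpha_ix^i=\gamma(x-1)^k$. The lower left block of $\exp(N_{\alpha_0,0})\cdots\exp(N_{\alpha_k,0})$ is
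\[
\gamma(E-I)^kWp=\gamma\tau^k\bigl(p^{(k)}+O(\tau)\bigr).
\]
Scale the first node by $\tau^{-k}$, apply the $k+1$ pieces that realize this product, and scale by $\tau^k$. By (\ref{scale}) and (\ref{step}), the accumulated error is $O(\tau^{-k}(h+\eta\tau))$. Since $k-1\le\kappa$, the transition matrix is
\begin{equation}\label{write}
\mathsf C(\gamma p^{(k)})\otimes I_n+O(\tau+\eta\tau^{-\kappa}),\qquad
\mathsf C(v)=\begin{pmatrix}1&0\\ v&I\end{pmatrix}.
\end{equation}

Next define $\beta_i$ by $\sum_i\beta_ix^i=(x-1)^k$. The product $\exp(N_{0,\beta_k})\cdots\exp(N_{0,\beta_0})$ has upper right block $qW(E-I)^k$. Scaling by $\tau^k$ before it and by $\tau^{-k}$ after it gives, in the same way,
\begin{equation}\label{read}
\mathsf R(q^{(k)})\otimes I_n+O(\tau+\eta\tau^{-\kappa}),\qquad
\mathsf R(v)=\begin{pmatrix}1&v\\0&I\end{pmatrix}.
\end{equation}
Finally, (\ref{scale}) with $\lambda=\tau$ gives $D(0)\otimes I_n+O(\tau)$.

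\emph{Step 4: one contraction for the whole class.} We have
\[
D(0)\,\mathsf C(\gamma p^{(k)})\,\mathsf R(q^{(l)})\,D(0)=\diag\bigl(0,\;I+\gamma p^{(k)}q^{(l)}\bigr).
\]
Because $q^{(l)}p^{(k)}$ is a scalar, $\sum_{k,l}(p^{(k)}q^{(l)})^2=PQ$. Therefore
\[
F:=\prod_{k,l=0}^{m-2}\Bigl[(I+\gamma p^{(k)}q^{(l)})(I-\gamma p^{(k)}q^{(l)})\Bigr]
=I-\gamma^2PQ+O(\gamma^4).
\]
The symmetric matrix $Q^{1/2}PQ^{1/2}$ is bounded and at least $j^{-2}I$. So we can fix a small $\gamma>0$ for which $|Q^{1/2}FQ^{-1/2}|\le1-\gamma^2/(2j^2)$ on $\mathcal M(m,j)$. A fixed power of $F$ then has norm at most $\frac14$ on this class.

Concatenate the corresponding pieces. Their number does not depend on $\tau$, so the duration is at most $C_0\tau$, and we extend the gain by zero up to that time. If $\eta\le\eta_0\tau^\kappa$, then (\ref{write}) and (\ref{read}) bound the norm of the transition matrix by $\frac14+O(\tau+\eta_0)$. This is at most $\frac12$ for small $\tau_0$ and $\eta_0$. Within each piece, the gain and the growth of $|e|$ are bounded by a fixed power of $1/\tau$. This gives $\nu$. \qed

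\begin{lemma}\label{burst}
Let $n\ge2$, and suppose that $m\le3$ or (\ref{dini}) holds. For all $j\ge1$ and $0<\delta\le1$ there are $\rho\in(0,1]$ and a continuous $\psi$ of the form (\ref{ctrl}), with $|\psi|\le\delta$ and $\psi=0$ for $t\notin(0,\delta)$, such that the following hold.
\begin{itemize}
\item[(a)] Let $M\in\mathcal M(m,j)$, let (A1) hold with $H\le j$, and let $T\ge0$. Every solution with $u=\psi(t-T,y)$ and $|e(T)|\le\rho$ has $|e(t)|\le\delta$ for $t\ge T$, and $e(t)=0$ for $t\ge T+\delta$.
\item[(b)] For every $\delta'>0$ there are $t'$ and $\Lambda$ such that $|\psi(t,y)|\le\Lambda|y|$ for $t\le t'$, and $|\psi(t,y)|\le\delta'$ for $t\ge t'$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof}~~Take the constants of Lemma \ref{halve} and put
\begin{equation}\label{tauk}
R_k=2^{-k/2},\qquad \tau_k=\max\bigl\{k^{-2},\ (j\omega(R_k)/\eta_0)^{1/\kappa}\bigr\},
\end{equation}
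omitting the second entry if $\kappa=0$. By (\ref{dini}) and the monotonicity of $\omega$, we have $\sum\tau_k<\infty$. Choose $k_0$ so that $C_0\sum_{k\ge k_0}\tau_k<\delta$ and, for $k\ge k_0$,
\[
\tau_k\le\tau_0,\qquad j\omega(R_k)\le\eta_0\tau_k^\kappa,\qquad k^{2\nu}R_k<\delta .
\]
Let $t_{k_0}=0$ and $t_{k+1}=t_k+C_0\tau_k$. On $[t_k,t_{k+1})$ use (\ref{ctrl}) with $K(t)=K_{\tau_k}(t-t_k)$ and $R(t)=R_k$. At all other times take $K=0$. On the $k$th interval, $|\psi|\le k^{2\nu}\min\{|y|,R_k\}$, and $k^{2\nu}R_k\to0$. So $\psi$ is continuous, is bounded by $\delta$, and satisfies (b).

For (a), shift time so that $T=0$, and put $\rho=2^{-k_0}$. Suppose that $|e(t_k)|\le2^{-k}$. Let $r_i$ be the remainder in (A1) at $x=e_i(t)$. Put $\Delta_i=r_ie_i^T/|e_i|^2$, or $\Delta_i=0$ if $e_i=0$. As long as $|e|\le R_k$, the saturation is inactive, and $e$ solves (\ref{lin}) with $|\Delta|\le\eta_0\tau_k^\kappa$. If there were a first exit time from this ball, we could extend $\Delta$ by zero after it. Lemma \ref{halve} gives $|e|\le k^{2\nu}2^{-k}<R_k$, so there is no exit. It also gives $|e(t_{k+1})|\le2^{-k-1}$.

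By induction, $e$ vanishes at $\lim t_k<\delta$. Afterwards $u=0$, so $e$ stays zero by (A1) and Gronwall's inequality. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{suff}}~~Let the sequence $(m_j)$ take each admissible value of $m$ infinitely often. Apply Lemma \ref{burst} to $m_j$, $j$ and $\min\{\delta,1/j\}$, obtaining $\psi_j$ and $\rho_j$. Define
\[
T_1=0,\qquad T_j=T_{j-1}+1+j\ln(j/\rho_j),\qquad \phi(t,y)=\sum_j\psi_j(t-T_j,y).
\]

Fix a network as in the theorem, and put $L_1=L+|M|$. By (A2), $\frac d{dt}|e|\le L_1|e|+|\phi|$, so solutions exist for all future times. Since $\phi=0$ on $[T_{j-1}+1,T_j]$, assumption (A3) gives, for large $j$,
\[
|e(T_j)|\le C_*\Bigl(\frac{\rho_j}{j}\Bigr)^{\mu j}\exp(L_1)\bigl(|e(T_{j-1})|+1\bigr)
\le \frac{C_*\exp(L_1)\,\rho_j}{j}\bigl(|e(T_{j-1})|+1\bigr).
\]
Thus the sequence $|e(T_j)|$ is bounded, and then $|e(T_j)|\le\rho_j$ for all large $j$.

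Call $j$ good if $m_j=m$, $M\in\mathcal M(m,j)$ and $H\le j$. As $A$ is minimal, infinitely many $j$ are good. For a large good $j$, Lemma \ref{burst}(a) gives $e(T_j+1)=0$.

Now let $j$ be arbitrary. By Lemma \ref{burst}(b), a solution that has norm $r$ at some time in $[T_j,T_j+1]$ has norm at most $\exp(L_1)(\exp(\Lambda)r+\delta')$ on the rest of that interval. Here $\delta'$ is arbitrary. So on any bounded time interval, $\sup|e|$ tends to zero with the initial error. In particular, a solution that reaches zero stays there.

For stability, take a large good $j$. A small enough initial error keeps $|e|\le\min\{\rho_j,1/j\}$ up to time $T_j$. By Lemma \ref{burst}(a), $|e|\le1/j$ from then on. \qed

\medskip
Lemma \ref{burst} does not use (A2) or (A3). It therefore gives local synchronization in a prescribed time at every coupling strength $c>0$.

\medskip
{\bf Secondly}, we prove the converse for a much larger class of controllers.

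\begin{Definition}\label{general}
A general controller is a causal rule that gives a locally integrable input $u$, or a set of permitted inputs, from the time and the past of the whole error $e$. It may depend on $M$, $\omega$ and $H$, but not on $f$. We require only that a closed loop solution on $[0,t']$ has a maximal continuation beyond $t'$ when, after $t'$, the node terms are replaced by any continuous function of $e$.
\end{Definition}

This includes continuous static or dynamic feedback, sampled or delayed feedback, and locally bounded discontinuous feedback in the sense of Filippov.

\begin{theorem}\label{nec}
Let $m\ge4$, $n\ge1$ and $H>0$. Suppose that $A$ is branching and that (\ref{dini}) fails. Take any general controller, and any initial error outside a certain proper linear subspace. Then there is an $f$, piecewise continuous in $t$, with
\begin{equation}\label{class}
f(t,0)=0,\qquad D_xf(t,0)=0,\qquad |D_xf(t,x)-D_xf(t,x')|\le H\omega(|x-x'|),
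\end{equation}
for which a maximal closed loop solution stays bounded away from the target $s=0$ on every bounded time interval.
\end{theorem}

The idea is that a quick correction of a remote mode needs large errors at the neighbours of node 1, and the nonlinearity turns these into a drift. The next lemma measures this effect.

\begin{lemma}\label{drift}
Let $1\le i_0<i_1$ and $\kappa=i_1-i_0$, and suppose that $\int_0^1\omega(r)^{1/\kappa}dr/r=\infty$. Fix $C_1>0$, $r_0\in(0,1]$, and numbers $\gamma_i$ with $\gamma_i=0$ for $i<i_0$ and $\gamma_{i_0}>0$. There are times $0=t_0<t_1<\cdots\to\infty$ with the following property.

Let $\zeta_1,\dots,\zeta_{i_1}$ be locally absolutely continuous scalar functions on $[0,t^*)$, let $\xi\ge0$ be continuous, and put $S=\sum_{i\le i_1}|\zeta_i|$. Suppose that
\begin{equation}\label{chain}
\dot\zeta_i=\zeta_{i+1}+\sigma\gamma_i\,\omega(\xi)\xi\quad(i<i_1),\qquad
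|\dot\zeta_{i_1}|\le C_1(\xi+S),\qquad S(0)\ge r_0,
\end{equation}
where on each $[t_k,t_{k+1})$ the sign $\sigma=\pm1$ is constant and satisfies $\sigma\zeta_{i_0}(t_k)\ge0$. Then $S$ is bounded away from zero on bounded subsets of $[0,t^*)$.
\end{lemma}

\noindent{\bf Proof}~~Let $\vartheta,r\in(0,1]$ and $\tau=(\vartheta\omega(r))^{1/\kappa}$. Constants $C$ below do not depend on $\vartheta$ or $r$. Consider an interval $[t',t]$ of length at most $\tau$ on which $\sigma$ is constant and $\sigma\zeta_{i_0}(t')\ge0$. Put
\[
Z_\tau=\sum_{i=1}^{i_1}\tau^{i-i_1}|\zeta_i|,\qquad
Y=\sum_{i=i_0+1}^{i_1}\tau^{i-i_1}|\zeta_i|,\qquad
\Omega=\tau^{-\kappa}\int_{t'}^t\omega(\xi)\xi .
\]
Let $Z^*$ and $Y^*$ be the maxima of $Z_\tau$ and $Y$ on $[t',t]$. Since $\xi\le r+\omega(\xi)\xi/\omega(r)$, we have $\int_{t'}^t\xi\le\tau r+\vartheta\Omega$. Since $S\le Z_\tau$, equations (\ref{chain}) give
\begin{align*}
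|\dot Z_\tau|&\le\tau^{-1}Z_\tau+C\tau^{-\kappa}\omega(\xi)\xi+C_1(\xi+Z_\tau),\\
|\dot Y|&\le\tau^{-1}Y+C\tau^{1-\kappa}\omega(\xi)\xi+C_1(\xi+Z_\tau).
\end{align*}
Gronwall's inequality, applied backwards from $t$, yields
\begin{align}
Z^*&\le C\bigl(Z_\tau(t)+\tau r+\Omega\bigr),\label{Z}\\
Y^*&\le C\bigl(Z_\tau(t)+\tau r+(\vartheta+\tau)\Omega+\tau Z^*\bigr).\label{Y}
\end{align}

Now multiply the equation for $\zeta_{i_0}$ by $\sigma\tau^{-\kappa}$ and integrate. The sign condition at $t'$ gives
\[
\gamma_{i_0}\Omega\le\tau^{-\kappa}|\zeta_{i_0}(t)|+\tau^{-\kappa}\int_{t'}^t|\zeta_{i_0+1}|\le Z_\tau(t)+Y^* .
\]
Insert (\ref{Y}) and (\ref{Z}), and recall that $\tau\le\vartheta^{1/\kappa}$. For all small $\vartheta$, the terms containing $\Omega$ on the right can be absorbed on the left. Then (\ref{Z}) gives a constant $C_2\ge1$, independent of $\vartheta$ and $r$, with
\begin{equation}\label{back}
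Z_\tau(t')\le C_2\bigl(Z_\tau(t)+\tau r\bigr).
\end{equation}

Fix such a $\vartheta$ with $C_2\vartheta^{1/\kappa}\le\frac12$. Define
\[
r_k=(2C_2)^{-k}r_0,\qquad \tau_k=(\vartheta\omega(r_k))^{1/\kappa},\qquad t_{k+1}=t_k+\tau_k .
\]
The integral diverges, so $t_k\to\infty$. We have $Z_{\tau_0}(0)\ge r_0$. If $Z_{\tau_k}(t_k)\ge r_k$, then (\ref{back}) gives $Z_{\tau_k}\ge r_{k+1}$ on $[t_k,t_{k+1}]\cap[0,t^*)$. As $Z_{\tau_{k+1}}\ge Z_{\tau_k}$, the induction continues. Hence $S\ge\tau_k^{i_1-1}r_{k+1}$ on the $k$th interval. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{nec}}~~Our $f$ will read and affect only the first component of a node. So let $y\in\R$ and $z\in\R^{m-1}$ denote first components in this proof.

By controllability, there is a row vector $w$ with $wB^kp=0$ for $k\le m-3$ and $wB^{m-2}p=1$. The functions $\zeta_i=wB^{i-1}z$, $1\le i\le m-1$, are coordinates in which $p=(0,\dots,0,1)$. Thus, with $S=\sum_{i\le m-2}|\zeta_i|$, there is a constant $C_3$ such that
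\[
|z-\zeta_{m-1}p|\le C_3S .
\]
Since $A$ is branching, $w\mathbf 1_\beta\ne0$ for some $\beta>0$. Choose $d>0$ and a smooth compactly supported function $\chi$ on $\R$ as follows. It equals $1$ within distance $d$ of $\beta$. It equals $0$ within distance $d$ of $0$ and of every $p_i\ne\beta$. Put
\[
\xi=\max\{0,\ |\zeta_{m-1}|-C_3S/d\},\qquad
g(z,x)=\gamma\,\omega(\xi)\,\xi\,\chi(x/\zeta_{m-1}),
\]
with $g=0$ when $\xi=0$. Choose the constant $\gamma$ with the sign of $w\mathbf 1_\beta$.

The function $g$ is continuous. For each $z$ it vanishes near $x=0$, and for $\xi>0$,
\[
|\partial_xg|\le C|\gamma|\,\omega(|\zeta_{m-1}|),\qquad
|\partial_x^2g|\le C|\gamma|\,\frac{\omega(|\zeta_{m-1}|)}{|\zeta_{m-1}|}.
\]
For $|x-x'|\ge|\zeta_{m-1}|$ use the first bound and the monotonicity of $\omega$. Otherwise use the second bound and its concavity. In both cases, $|\partial_xg(z,x)-\partial_xg(z,x')|\le H\omega(|x-x'|)$ once $|\gamma|$ is small.

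If $\xi>0$, then $|z_i/\zeta_{m-1}-p_i|<d$ for every $i\ge2$. So if each node has the dynamics $\sigma g(z,\cdot)$ with $\sigma=\pm1$, then
\[
\dot z=Bz+py+\sigma\gamma\,\omega(\xi)\xi\,\mathbf 1_\beta .
\]
The term $py$ does not enter the equations for $\zeta_1,\dots,\zeta_{m-2}$. Also $|\zeta_{m-1}|\le\xi+C_3S/d$. So for every input and every initial error with $S(0)>0$, the relations (\ref{chain}) hold with
\[
i_0=1,\qquad i_1=m-2,\qquad \gamma_i=\gamma wB^{i-1}\mathbf 1_\beta,\qquad r_0=\min\{1,S(0)\}.
\]
Here $\kappa=m-3$.

Take the times $t_k$ of Lemma \ref{drift}. Run the controller against this system, and at each $t_k$ choose $\sigma$ so that $\sigma\zeta_1(t_k)\ge0$. This produces a maximal solution on some interval $[0,t^*)$. By the lemma, it stays away from zero on bounded intervals. Finally, define
\[
f(t,x)=\bigl(\sigma(t)\,g(z(t),x^1),0,\dots,0\bigr)^T\qquad(t<t^*),
\]
and $f=0$ afterwards. This function is the same for all nodes and satisfies (\ref{class}). The controller sees only the trajectory, so our solution is a closed loop solution of (\ref{net}) for this $f$. \qed

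\medskip
A function satisfying (\ref{class}) satisfies (A1) and (A2), and also (A3) if $H<c\theta^\star$. The two theorems therefore combine as follows.

\begin{corollary}
Let $m\ge4$ and $n\ge2$, and let $A$ be minimal and branching. The following are equivalent.
\begin{itemize}
\item[(i)] Condition (\ref{dini}) holds.
\item[(ii)] Some continuous controller $\phi(t,x_1-s)$ synchronizes all solutions of (\ref{net}) in finite time, for all $f$ and $s$ satisfying (A1)--(A3).
\item[(iii)] Some general controller does so.
\end{itemize}
\end{corollary}

For instance, if $\omega(r)=(\ln(1/r))^{-\gamma}$ near $0$, these statements hold exactly when $m<\gamma+3$.

\medskip
{\bf Thirdly}, Theorem \ref{suff} needs the rank conditions, the bound $n\ge2$, and the dependence of $\phi$ on time.

\begin{propo}
Let $\phi(t,y)$ be continuous, with $\phi(t,0)=0$.
\begin{itemize}
\item[(a)] If $A$ is not minimal, or if $n=1$, then for $f=0$ and $s=0$ some solution never reaches the target.
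\item[(b)] If $\phi$ does not depend on $t$, then some minimal network with $m=2$ and linear $f$ satisfies (A1)--(A3) and has a solution that never reaches the target.
\end{itemize}
\end{propo}

\noindent{\bf Proof}~~(a) An uncontrollable mode is an exponential for every input. If $A$ is not observable, there is a nonzero solution with $y\equiv0$, on which $\phi$ vanishes.

For $n=1$, start with all $e_i>0$ and use the input $\phi(t,\max\{y,0\})$. The sum $V$ of the negative parts of the $e_i$ satisfies $\dot V\le CV$, so it stays zero. Thus this is also a solution with input $\phi(t,y)$. Along it $\dot e_2\ge ca_{22}e_2$, so $e_2>0$.

(b) Take $a_{12}=a_{21}=\varepsilon=1$ and $s=0$. If $\phi(y)$ is always a nonpositive multiple of $y$, take $f=0$, restrict both nodes to one line, and apply (a).

Otherwise, choose $y_0\ne0$ where this fails, and put $v=-\phi(y_0)$. There is a Hurwitz matrix $J_0$ with $J_0y_0=v$. Indeed, if $v$ is parallel to $y_0$, take a negative multiple of $I$. If not, put $J_0v=-y_0-v$, and $J_0=-I$ on a complement of $\spn(y_0,v)$. For small $c>0$, the implicit function theorem gives a Hurwitz matrix $J$ with
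\[
J-2cI-c^2(J-cI)^{-1}=J_0 .
\]
Then $f(t,x)=Jx$ satisfies (A1)--(A3), and $(y_0,-c(J-cI)^{-1}y_0)$ is a nonzero equilibrium of the closed loop. \qed

\section{Heterogeneous dynamic networks}

Now give node $i$ in (\ref{net}) its own dynamics $f_i$. Synchronization to $s$ requires $f_i(t,s(t))=\dot s(t)$ at every unpinned node. We assume that each $f_i$ satisfies (A1) with the same $s$, $J$ and $H$. Thus $\omega$ also measures the mismatch between the nodes.

Lemma \ref{halve} allows unrelated blocks $\Delta_i$. So Theorem \ref{suff} holds for these networks with the same proof and the same $\phi$, provided each $f_i$ satisfies (A2). If the full state is available, we can find the exact exponent for every controllable $A$, branching or not.

Let $d_i$ be the distance from node 1 to node $i$. Put $\mathcal K_l=\spn(b_1,\dots,M^lb_1)$, and let $\ell_i$ be the least $l$ with $b_i\in\mathcal K_l$. Define
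\[
\kappa(A)=\max_i(\ell_i-d_i)-1 .
\]
We always have $-1\le\kappa(A)\le m-3$. A directed ring, or a path pinned at one end, has $\kappa(A)=-1$. A branching matrix has $\kappa(A)=m-3$.

\begin{theorem}
Let $A$ be controllable, $n\ge1$ and $c,H>0$.
\begin{itemize}
\item[(a)] Suppose that $\kappa(A)\le0$ or $\int_0^1\omega(r)^{1/\kappa(A)}dr/r<\infty$. For each $\delta>0$ there are $\rho>0$ and a state feedback $u(t,e)$ with $|u|\le\delta$ such that, for all $f_1,\dots,f_m$ as above, $|e(0)|\le\rho$ implies $e(t)=0$ for $t\ge\delta$.
\item[(b)] Otherwise, for every general controller and every initial error outside a proper linear subspace, there are such $f_1,\dots,f_m$, with $s=0$ and $J=0$, for which a maximal solution stays bounded away from the target on bounded time intervals.
\end{itemize}
\end{theorem}

\noindent{\bf Proof}~~Choose a row vector $w$ with $wM^kb_1=0$ for $k\le m-2$ and $wM^{m-1}b_1=1$. Use the coordinates $\zeta_l=(wM^{l-1}\otimes I_n)e$, $1\le l\le m$. For $n=1$, the space $\mathcal K_k$ is given by $\zeta_1=\dots=\zeta_{m-1-k}=0$. Since the weights are nonnegative, $d_i$ is the least $k$ with $(M^kb_1)_i\ne0$. This gives two facts, valid for every $n$.
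\begin{itemize}
\item A term added at node $i$ enters the equation for $\zeta_l$ only if $l\ge m-\ell_i$. Its coefficient is nonzero for $l=m-\ell_i$.
\item The error $e_i$ is a linear combination of $\zeta_1,\dots,\zeta_{m-d_i}$ whose last coefficient is nonzero.
\end{itemize}

(a) Put $\kappa=\max\{\kappa(A),0\}$. For $0<\tau\le1$, let
\[
\hat\zeta_l=\tau^{l-1}\zeta_l,\qquad u=-\tau^{-m}\sum_{l=1}^m\binom m{l-1}\hat\zeta_l .
\]
Suppose that the remainder at each node $i$ is at most $\eta|e_i|$. By the two facts, its contribution to $\tau\,d\hat\zeta/dt$ is $O(\eta\tau^{1-\ell_i+d_i})|\hat\zeta|$. Hence
\[
\tau\frac{d\hat\zeta}{dt}=(A_0\otimes I_n)\hat\zeta+O(\tau+\eta\tau^{-\kappa})|\hat\zeta| ,
\]
where $A_0$ is the companion matrix of $(x+1)^m$. A quadratic Lyapunov function for $A_0$ now gives constants $\tau_0,\eta_0,C_0$ with the following property. If $\tau\le\tau_0$ and $\eta\le\eta_0\tau^\kappa$, then $|\hat\zeta|$ grows by at most a fixed factor and is at least halved after time $C_0\tau$.

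Use this feedback on consecutive intervals of length $C_0\tau_k$, $k\ge k_0$, with $\tau_k$ from (\ref{tauk}) and $j\ge H$. Afterwards take $u=0$. The $\tau_k$ are nonincreasing, so $|\hat\zeta|$ does not increase when $\tau$ changes. Start with $|\hat\zeta|\le2^{-k_0}$. For large $k_0$, the exit time argument of Lemma \ref{burst} shows that on the $k$th interval
\[
|e|+|u|\le Ck^{2m}2^{-k}<\min\{R_k,\delta\},
\]
and the total duration is less than $\delta$. So $e$ reaches zero before time $\delta$ and stays there. Saturating $u$ at $\delta$ does not affect these solutions.

(b) Choose $i$ with $\ell_i-d_i-1=\kappa(A)\ge1$. Let
\[
f_i(t,x)=\bigl(\pm H\sigma(t)\,\omega(|x^1|)|x^1|,0,\dots,0\bigr)^T,
\]
and let all other nodes have zero dynamics. By the two facts, the first components satisfy (\ref{chain}) with
\[
\xi=|e_i^1|,\qquad i_0=m-\ell_i,\qquad i_1=m-d_i-1,
\]
whenever $S(0)>0$. The fixed sign $\pm$ is chosen so that $\gamma_{i_0}>0$. The input does not appear, because $i_1<m$. Since $i_1-i_0=\kappa(A)$, we can choose $\sigma$ as in the proof of Theorem \ref{nec} and apply Lemma \ref{drift}. \qed

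\section{Conclusions}
Finite time pinning synchronization does not need nonlinear couplings. For minimal networks with $n\ge2$, under (A1)--(A3) and, if $m\ge4$, condition (\ref{dini}), one small memoryless controller achieves it from the error of its own node. For branching networks, condition (\ref{dini}) cannot be relaxed by memory, by measuring all nodes, or by knowing the graph.

The controller of Theorem \ref{suff} is an existence result. Its gains and waiting times are large, and we have not studied measurement noise. The converse uses node dynamics that depend on time, and it says nothing about the smaller class of autonomous $f$. For networks that are not branching, the exact exponent for controllers that read only $x_1-s$ remains open.

\end{document}
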